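\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vE}{\bm{\epsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RM}{\widehat\beta^j_{\mathrm{RM}}}

\title{A Short Proof of the Error Bound for\\ Robust Multitask Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Related regression problems often agree in most of their coefficients. For $N$ such tasks in dimension $d$, each differing from a shared parameter in at most $s$ components, Xu and Bastani proposed a trimmed mean of least squares estimates followed by a LASSO correction. Their main theorem bounds the $\ell_1$ error on a task with $n_j$ observations by $\tilde{\mathcal O}(\sqrt{sd/n_j}+d/\sqrt{Nn_j})$. We give a short, self-contained proof for the same estimator, hyperparameters and assumptions, with no loss in the logarithmic factors or constants. The key observation is that, whatever the data, the trimmed mean is dominated by an affine function of a sum of \emph{independent} variables: the uncorrupted samples, clipped from below at a fixed level. One Chernoff bound then handles the first stage, and one scalar inequality handles the second. The proof also shows that a simpler trimming level attains the same rate for every number of tasks and every confidence level.
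\end{abstract}

\section{Introduction}

A decision-maker with little data on one prediction problem can often borrow data from similar problems. The difficulty is that she does not know which parts of those problems match her own.

\begin{example}[A Network of Clinics]
Several clinics fit linear risk scores to the same features. Most features have the same effect everywhere, but each clinic records a few of them in its own way. Separate fits are noisy, and the average of the fits inherits the peculiarities of every clinic.
\end{example}

\citet{xb} model such settings through \emph{sparse heterogeneity}: each task's parameter differs from a shared vector in few components. Their \textsf{RMEstimator} estimates the shared vector by a component-wise trimmed mean, and then runs a LASSO centered at this estimate on each task. Their main result (Theorem~1 in their \S4.1) bounds the error of this estimator under a fixed design. This note reproves that theorem. The proof uses only elementary inequalities and the definition of a subgaussian variable.

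\subsection{Related Literature}\label{sec:lit}

The theorem draws on multitask learning, robust statistics and high-dimensional regression.

\textbf{Multitask Learning.} The model, the estimator and the theorem are due to \citet{xb}, who build on the centered LASSO of \citet{bastani}. We also keep their count of the components in which many tasks deviate. \citet{huang} attain the minimax rate, which has $s$ in place of $\sqrt{sd}$, using a weighted median and thresholding. Their main analysis assumes Gaussian noise, and other noise distributions cost an additional term. Their result concerns a different estimator, and we know of no second proof of the theorem of Xu and Bastani.

\textbf{Trimmed Means.} Xu and Bastani analyze the trimmed mean in four steps. They count the samples outside an interval by Hoeffding's inequality, split the retained sum into three parts, apply Hoeffding's inequality again to the truncated samples, and bound the truncation bias by H\"older's inequality and moment estimates. \citet{lm} likewise pass to deterministic truncation levels on an event of high probability.

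The shortest substitute we know is the inequality of \citet[proof of Lemma~3]{yin}; see also \citet{niss} and \citet[Lemma~S1]{wu}. It classifies samples as clean or corrupted and as kept or trimmed, and then requires tail bounds for both the average and the maximum of the clean samples. Bounding the maximum would replace $\log N$ by $\log(Nd/\delta)$ in Theorem~\ref{thm:main} below, where the failure probability $\delta$ may be exponentially small in $N$. Our argument needs neither the classification nor the maximum.

Its ingredients have precedents. Order statistics of corrupted and clean samples are compared by \citet[Lemma~2]{xie} and \citet[Proposition~3.3.2]{oor}. Bounding a tail average by a sum of positive parts is the device of \citet{ru}. Controlling transformed samples through a pointwise bound on their exponentials is in the spirit of \citet{catoni}. We have not seen these combined as they are here.

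\textbf{LASSO.} We start from the usual basic inequality \citep[\S6.2]{bvdg}. Error bounds in terms of a capped $\ell_1$ norm are well known \citep{sz,zz}, so the form of our Lemma~\ref{lem:lasso} is not new. We observe that for a positive definite design it can be read off one component at a time, with no splitting of norms over a support and its complement.

\subsection{Contributions}

\begin{enumerate}
\item We replace the four-step analysis of the trimmed mean by a one-line deterministic inequality and a single Chernoff bound (Proposition~\ref{prop:tm}).
\item Combining this with a scalar inequality for the LASSO, we recover the main theorem of \citet{xb}, including the explicit bound in their appendix (Theorem~\ref{thm:main}).
\item We show that the trimming level need not depend on the confidence level. This removes the restriction on $N$ and $\delta$ (Corollary~\ref{cor:all}).
\end{enumerate}

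\section{Problem Formulation}

\paragraph{Notation.} We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. Superscripts index tasks, and the subscript $i$ indexes components. A random variable $Z$ with mean $\mu$ is \emph{$\sigma$-subgaussian} if $\E e^{\theta(Z-\mu)}\le e^{\theta^2\sigma^2/2}$ for all $\theta\in\R$. By Markov's inequality, each of $Z-\mu$ and $\mu-Z$ then exceeds $x\ge0$ with probability at most $e^{-x^2/(2\sigma^2)}$. If $\vE$ has independent $\sigma$-subgaussian entries, multiplying moment generating functions shows that $a^\top\vE$ is $\sigma\|a\|_2$-subgaussian.

\paragraph{Model.} For each task $j\in[N]$ we observe
\[
\vY^j=\vX^j\beta^j+\vE^j .
\]
The design $\vX^j\in\R^{n_j\times d}$ is deterministic, and each of its columns has squared norm $n_j$. The noise entries are centered and independent within and across tasks, and those of task $j$ are $\sigma_j$-subgaussian with $\sigma_j>0$. Sparse heterogeneity means that, for some $\beta^\dagger\in\R^d$ and $1\le s\le d$,
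\[
\|\beta^j-\beta^\dagger\|_0\le s\qquad\text{for all }j\in[N].
\]

\paragraph{Performance.} We fix a target task $j$ and bound the $\ell_1$ error in estimating $\beta^j$. Our explicit bounds allow arbitrary sample sizes. Rates refer to the \emph{standard regime}, in which all sample sizes are of the same order. The notation $\tilde{\mathcal O}$ hides logarithmic factors and the dependence on the noise levels and on the constants $\psi$ and $C_0$ below.

\section{Robust Multitask Learning}

We recall the estimator (\S\ref{sec:prelim}--\ref{sec:alg}) and then explain the idea of the proof (\S\ref{sec:intuition}).

\subsection{Preliminaries}\label{sec:prelim}

Let $Z_{(1)}\le\dots\le Z_{(N)}$ be the numbers $Z_1,\dots,Z_N$ in increasing order. For $0<\omega<1/2$, their trimmed mean is
\[
T_\omega(Z_1,\dots,Z_N)=\frac1{N-2k}\sum_{m=k+1}^{N-k}Z_{(m)},\qquad k=\lfloor\omega N\rfloor .
\]
(Xu and Bastani treat $\omega N$ as an integer.) The trimmed mean commutes with every map $z\mapsto az+b$, including $z\mapsto-z$.

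\subsection{Algorithm Description}\label{sec:alg}

The \textsf{RMEstimator} has a trimming level $\omega$ and a penalty $\lambda>0$. Put $\lambda_j=\lambda/\sqrt{n_j}$.
\begin{itemize}
\item \textbf{Step 1.} Compute $\widehat\beta^l_{\mathrm{ind}}=(\vX^{l\top}\vX^l)^{-1}\vX^{l\top}\vY^l$ for each $l\in[N]$, and set
\[
\widehat\beta^\dagger_i=T_\omega\big(\widehat\beta^1_{\mathrm{ind},i},\dots,\widehat\beta^N_{\mathrm{ind},i}\big),\qquad i\in[d].
\]
\item \textbf{Step 2.} Return
\[
\RM=\operatorname*{arg\,min}_{\beta\in\R^d}\Big\{\frac1{n_j}\|\vX^j\beta-\vY^j\|_2^2+\lambda_j\|\beta-\widehat\beta^\dagger\|_1\Big\}.
\]
\end{itemize}

\subsection{Proof Intuition}\label{sec:intuition}

For \emph{nonnegative} numbers, a trimmed sum is easy to bound from above. It is at most the sum of the $N-k$ smallest numbers, and hence at most the sum of \emph{any} $N-k$ of them. We may choose these to be uncorrupted, which removes the sorting and the corruptions at once.

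To reduce to this case, we replace each sample $Z$ by $(Z+t)_+$. Up to a shift, this clips $Z$ from below at $-t$. Clipping raises the moment generating function at positive arguments by at most $\P[Z<-t]$. If this probability is at most $1/N$, the moment generating function of the whole sum grows by at most a factor $e$. We therefore never need to count the clipped samples or to estimate their bias.

Step 2 pays, in each component, the smaller of two prices: a multiple of the error of Step 1, or a multiple of $\lambda_j$. We use the second price on the $\mathcal O(s/\omega)$ components where Step 1 has no guarantee, and the first price elsewhere.

\section{Theoretical Guarantees for Multitask Learning}

\subsection{Main Result}

We use the same design assumption as \citet{xb}.

\begin{assumption}[Positive Definiteness]\label{ass:pd}
For some $\psi>0$ and every $l\in[N]$, all eigenvalues of $\vX^{l\top}\vX^l/n_l$ are at least $\psi$.
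\end{assumption}

We begin with the trimmed mean. The parameters $p$ and $L$ below belong to the analysis only.

\begin{proposition}\label{prop:tm}
Let $0<\omega<1/2$ and $\tau>0$. Suppose that, outside a deterministic set of at most $\omega N$ indices, the random variables $Z_1,\dots,Z_N$ are independent and $\tau$-subgaussian with mean $\mu$. The remaining variables are arbitrary. Then, for any $0<p\le1$ and $L>0$, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:r}
|T_\omega(Z_1,\dots,Z_N)-\mu|\le r:=\frac{\tau}{1-2\omega}\Big(\omega\sqrt{2\log(1/p)}+\sqrt{2(p+L/N)}\Big).
\end{equation}
\end{proposition}

See Appendix~\ref{app:tm} for the proof. For the regression model we take
\[
\tau=\max_{l\in[N]}\frac{\sigma_l}{\sqrt{n_l\psi}},\qquad \sigma=\max_{l\in[N]}\sigma_l .
\]
The next bound holds for arbitrary hyperparameters.

\begin{proposition}\label{prop:gen}
Under Assumption~\ref{ass:pd}, for any $0<\omega<1/2$, $\lambda_j>0$, $0<p\le1$ and $L>0$, and with $r$ as in \eqref{eq:r},
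\[
\|\RM-\beta^j\|_1\le\frac{3\lambda_js}{\omega\psi}+4dr
\]
with probability at least $1-2de^{-L}-2d\exp\big(-\lambda_j^2n_j/(32\sigma_j^2)\big)$.
\end{proposition}

Substituting the hyperparameters of Xu and Bastani gives their theorem.

\begin{theorem}[Theorem 1 of Xu and Bastani]\label{thm:main}
Let Assumption~\ref{ass:pd} hold. Let $C_0>2$ and $c=(C_0-2)/(4C_0)$, and suppose that $6d\,e^{-Nc^2/9}\le\delta<1$. Take
\[
\lambda=\sigma\sqrt{32\log(4d/\delta)},\qquad
\omega=c\sqrt{\frac sd}+3\sqrt{\frac{\log(6d/\delta)}N}.
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\RM-\beta^j\|_1\le
\frac{12\sigma}{c\psi}\sqrt{\frac{2sd\log(4d/\delta)}{n_j}}
+\frac{3C_0}4\tau\sqrt{sd\log N}
+12C_0\tau d\sqrt{\frac{\log N\,\log(6d/\delta)}N}.
\end{equation}
In the standard regime, the right side is $\tilde{\mathcal O}\big(\sqrt{sd/n_j}+d/\sqrt{Nn_j}\big)$.
\end{theorem}

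Both results are proved in Appendix~\ref{app:std}.

\begin{remark}
The proof uses the lower bound on $\delta$ only through $\omega\le2c$, which is the slightly wider range allowed in Appendix A.2 of \citet{xb}. It also allows $\sigma$ to be replaced by $\sigma_j$ in both $\lambda$ and \eqref{eq:main}. Then \eqref{eq:main} is the explicit bound displayed in that appendix, with its first constant halved.
\end{remark}

\begin{remark}
Xu and Bastani state their intermediate results for $\omega=\zeta+\eta\le1/2-1/C_0$ with $\zeta,\eta>0$. Take $p=L/N=\eta^2/9$. Since $\sqrt{\log(3/\eta)}>4/3$, we get
\[
r\le C_0\tau\Big(\omega\sqrt{\log(3/\eta)}+\frac\eta3\Big)\le C_0\tau\Big(\zeta+\frac54\eta\Big)\sqrt{\log(3/\eta)} .
\]
Thus Proposition~\ref{prop:tm} implies their Proposition~4, and Proposition~\ref{prop:gen} gives their Proposition~5 with $4\zeta+5\eta$ in place of the printed $3\zeta+4\eta$. Their own proof yields $4(3\zeta+4\eta)$, because the factor $4$ in its last display is not carried into the statement.
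\end{remark}

\subsection{Arbitrary Confidence Levels}

The condition on $\delta$ in Theorem~\ref{thm:main} forces $N>144\log(6d)$. It comes from the second term of $\omega$, which the original proof needs in order to trim the clean samples that fall outside its interval. Our proof does not need those samples to be trimmed, so the term can be dropped.

\begin{corollary}\label{cor:all}
Let Assumption~\ref{ass:pd} hold, and let $N\ge1$ and $0<\delta<1$ be arbitrary. Take $\lambda$ as in Theorem~\ref{thm:main} and $\omega=\frac14\sqrt{s/d}$. Then, with probability at least $1-\delta$,
\[
\|\RM-\beta^j\|_1\le
\frac{48\sigma}{\psi}\sqrt{\frac{2sd\log(4d/\delta)}{n_j}}
+2\tau\sqrt{2sd\log N}+16\tau d\sqrt{\frac{\log(4d/\delta)}N}.
\]
\end{corollary}

This is another substitution in Proposition~\ref{prop:gen}; see Appendix~\ref{app:std}.

\section{Discussion and Conclusions}

The error bound for the \textsf{RMEstimator} rests on two deterministic inequalities, \eqref{eq:clip} and \eqref{eq:scalar} below. The first turns a trimmed mean into a sum over independent tasks, and the second turns the LASSO error into a sum over components. The factor $\sqrt{sd}$ then comes from balancing $s/\omega$ unprotected components against a trimming bias of order $\omega$, up to a logarithm, in each of the others. We have not revisited the data-poor or bandit theorems of \citet{xb}, which need further arguments for singular designs and adaptively collected data.

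\appendix

\section{Proofs for Multitask Learning}

\subsection{Trimmed Mean Estimator}\label{app:tm}

\begin{proof}[Proof of Proposition~\ref{prop:tm}]
After shifting and scaling, we may assume $\mu=0$ and $\tau=1$. Write $T$ for the trimmed mean, and put $t=\sqrt{2\log(1/p)}$ and $\theta=\sqrt{2(p+L/N)}$. At most $k=\lfloor\omega N\rfloor$ indices are corrupted, so we can fix a deterministic set $G$ of exactly $N-k$ uncorrupted indices. The function $z\mapsto(z+t)_+$ is nonnegative and nondecreasing, so
\begin{equation}\label{eq:clip}
(N-2k)(T+t)\le\sum_{m=1}^{N-k}(Z_{(m)}+t)_+\le\sum_{l\in G}(Z_l+t)_+ .
\end{equation}
Subtracting $(N-k)t$ gives $(N-2k)T-kt\le\sum_{l\in G}W_l$, where the variables $W_l=\max\{Z_l,-t\}$, $l\in G$, are independent. Either $W_l=Z_l$, or $Z_l<-t$ and $e^{\theta W_l}\le1$. Hence
\[
\E e^{\theta W_l}\le\E e^{\theta Z_l}+\P[Z_l<-t]\le e^{\theta^2/2}+p\le e^{\theta^2/2+p}.
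\]
By Markov's inequality,
\[
\P\Big[\sum_{l\in G}W_l>N\theta\Big]\le e^{N(\theta^2/2+p)-N\theta^2}=e^{-L}.
\]
Outside this event, $T\le(kt+N\theta)/(N-2k)\le(\omega t+\theta)/(1-2\omega)=r$. The same argument applied to $-Z_1,\dots,-Z_N$ bounds $-T$.
\end{proof}

\subsection{Standard Regime}\label{app:std}

The following lemma is deterministic and holds for every value of $\widehat\beta^\dagger$. It therefore does not matter that both steps use the data of task $j$.

\begin{lemma}\label{lem:lasso}
Under Assumption~\ref{ass:pd}, if $\|\vX^{j\top}\vE^j/n_j\|_\infty\le\lambda_j/4$, then
\[
\|\RM-\beta^j\|_1\le\sum_{i=1}^d\min\Big\{4|\widehat\beta^\dagger_i-\beta^j_i|,\ \frac{2\lambda_j}\psi\Big\}.
\]
\end{lemma}

\begin{proof}
Let $v=\RM-\beta^j$ and $u=\widehat\beta^\dagger-\beta^j$. Comparing the objective of Step 2 at $\RM$ and at $\beta^j$ gives
\[
\frac1{n_j}\|\vX^jv\|_2^2+\lambda_j\|v-u\|_1\le\frac2{n_j}\vE^{j\top}\vX^jv+\lambda_j\|u\|_1 .
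\]
The first term on the left is at least $\psi\|v\|_2^2$, and the first term on the right is at most $\lambda_j\|v\|_1/2$. Dividing by $\lambda_j$ and rearranging,
\begin{equation}\label{eq:scalar}
\frac12\|v\|_1\le\sum_{i=1}^d\Big(|v_i|+|u_i|-|v_i-u_i|-\frac\psi{\lambda_j}v_i^2\Big).
\end{equation}
By the triangle inequality, the $i$th summand is at most $2|u_i|$, and also at most $2|v_i|-\psi v_i^2/\lambda_j\le\lambda_j/\psi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
We have $\widehat\beta^l_{\mathrm{ind},i}=\beta^l_i+a^\top\vE^l$, where $a^\top$ is row $i$ of $(\vX^{l\top}\vX^l)^{-1}\vX^{l\top}$, and
\[
\|a\|_2^2=[(\vX^{l\top}\vX^l)^{-1}]_{ii}\le\frac1{n_l\psi}.
\]
So, for each $i$, these $N$ estimates are independent and $\tau$-subgaussian with means $\beta^l_i$.

Let $S$ consist of the components $i$ such that $\beta^j_i\ne\beta^\dagger_i$, or such that $\beta^l_i\ne\beta^\dagger_i$ for more than $\omega N$ tasks $l$. There are at most $Ns$ pairs $(l,i)$ with $\beta^l_i\ne\beta^\dagger_i$, so $|S|\le s+s/\omega\le3s/(2\omega)$.

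For $i\notin S$, Proposition~\ref{prop:tm} applies with $\mu=\beta^\dagger_i=\beta^j_i$. Thus $|\widehat\beta^\dagger_i-\beta^j_i|\le r$ for all $i\notin S$, except with probability at most $2de^{-L}$. Each entry of $\vX^{j\top}\vE^j/n_j$ is centered and $(\sigma_j/\sqrt{n_j})$-subgaussian, so the hypothesis of Lemma~\ref{lem:lasso} fails with probability at most $2d\exp(-\lambda_j^2n_j/(32\sigma_j^2))$. Outside these two events, the lemma gives
\[
\|\RM-\beta^j\|_1\le|S|\frac{2\lambda_j}\psi+4dr\le\frac{3\lambda_js}{\omega\psi}+4dr. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p=1/N$ and $L=\log(6d/\delta)>1$. The condition on $\delta$ says that $3\sqrt{L/N}\le c$, so $\omega\le2c<1/2$. This implies $1-2\omega\ge2/C_0$ and $N>36$. Apply Proposition~\ref{prop:gen}, whose failure probability is at most $\delta/3+\delta/2$. Since $\omega\ge c\sqrt{s/d}$, the term $3\lambda_js/(\omega\psi)$ is at most the first term of \eqref{eq:main}. Moreover,
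\[
4dr\le2C_0\tau d\Big(\big(c\sqrt{s/d}+3\sqrt{L/N}\big)\sqrt{2\log N}+2\sqrt{L/N}\Big).
\]
This is at most the sum of the other two terms, because $2\sqrt2\,c<3/4$ and $6\sqrt2+4/\sqrt{\log N}<12$. Finally, $\tau=\mathcal O(1/\sqrt{n_j})$ in the standard regime.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Apply Proposition~\ref{prop:gen} with $p=1/N$ and $L=\log(4d/\delta)>1$. The failure probability is at most $\delta/2+\delta/2$. Since $1-2\omega\ge1/2$, we have $4dr\le8\tau d\big(\omega\sqrt{2\log N}+2\sqrt{L/N}\big)$. Substituting $\omega$ and $\lambda_j$ gives the claim.
\end{proof}

\end{document}
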